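# A Classification of Regular Languages by Decision Trees over Regular Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a decision tree over $k$-variable regular patterns must be to recognize a regular language on strings of length at most $n$. For every regular language and every fixed $k$, we show that the least size is either polynomially bounded or exponential, and that the least depth is either $O(\log n)$ or $\Theta(n)$. Both alternatives are decidable. For sufficiently large $k$ there are exactly four classes: constant depth, logarithmic depth, linear depth with polynomial size, and exponential size. We characterize them by one substitution rule in the syntactic monoid, imposed on three nested ranges. This extends Knast's theorem, which describes the first class.

## 1 Introduction

Decision trees over regular patterns divide the regular languages into four classes. Table 1 shows one language from each class. The symbols 0, 1, 2 may be read as hydrophobic, intermediate and polar amino acids. The last language then asks for two polar pairs separated by a nonpolar stretch, and it already requires exponentially many patterns.

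| Language over $\Sigma=\{0,1,2\}$ | Least depth | Least size |
|---|---|---|
| $\Sigma^*22\Sigma^*$ | $O(1)$ | $O(1)$ |
| $(00)^*$ | $\Theta(\log n)$ | $\Theta(n)$ |
| $\Sigma^*20^*2\Sigma^*$ | $\Theta(n)$ | $\Theta(n)$ |
| $\Sigma^*22\{0,1\}^+22\Sigma^*$ | $\Theta(n)$ | $2^{\Theta(n)}$ |

Table 1: Trees for strings of length at most $n$, with any fixed number $k\ge2$ of variables per pattern

Arikawa *et al.* [1992] introduced these trees to identify transmembrane domains, and proved that they are learnable when the depth and the number of variables are fixed. They observed that every tree defines a regular language, but that no tree defines $\{a^{2m}\mid m\ge1\}$. A learner, however, needs a hypothesis only for strings of bounded length, and such a hypothesis always exists. We ask how its size and depth grow with the length.

The closest earlier result concerns the case of no growth. The languages defined by a single tree are those of dot-depth one, which Knast [1983a] characterized by an identity. Classifications are also known for trees that ask for the symbol at a given position [Aaronson *et al.* 2019, Moshkov 2022, Amarilli *et al.* 2026]. They do not transfer to our setting, since a pattern searches the whole input in one test but cannot address a position. Substring tests have been studied for reconstructing a string [Skiena and Sundaram 1995, Afshar *et al.* 2020]. To our knowledge, the nonconstant cases of our problem have not been classified.

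We employ the classical method of reading a string as a path between locally recognizable idempotents [Brzozowski and Simon 1973, Knast 1983b, Straubing 1985]. The new difficulty is that patterns may be as long as the input. We meet it by distinguishing places where only a periodic string can be inserted from places where exponentially many strings can be inserted. A tree can cross a place of the first kind by binary search, unless longer periodic strings elsewhere mask it. A small tree cannot cross a place of the second kind.

## 2 Decision Trees for Strings of Bounded Length

Let $\Sigma$ be a finite alphabet. A *regular pattern* has the form $\pi=w_0x_1w_1\cdots x_rw_r$, where $w_i\in\Sigma^*$ and the variables $x_i$ are distinct. It is *$k$-variable* if $r\le k$. A string *matches* $\pi$ if it belongs to $w_0\Sigma^*w_1\cdots\Sigma^*w_r$. A decision tree tests one pattern at each internal node and has the label 0 or 1 at each leaf.

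Fix a regular language $L$ and $k\ge1$. Consider the trees over $k$-variable regular patterns that agree with $L$ on all strings of length at most $n$. We denote their least depth by $D_k(L,n)$ and their least number of nodes by $S_k(L,n)$. All implied constants depend only on $L$ and $k$.

Prefix tests determine the input symbol by symbol, so $D_k(L,n)=O(n)$ and $S_k(L,n)=2^{O(n)}$. We may assume that each pattern has at most $n$ constant symbols. We allow the empty pattern, since emptiness can be tested at the root by $|\Sigma|$ prefix tests.

We put end markers $\vdash,\dashv$ around inputs and patterns. The constant parts ${\vdash}w_0,w_1,\dots,w_r{\dashv}$ are the *segments* of $\pi$. Thus a match places the segments disjointly and in order. A *point* is a position between adjacent symbols. A *$k$-sample*, or simply a *sample*, of a nonempty sequence is a subsequence consisting of its first term, its last term, and at most $k-1$ other terms.

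Let $h:\Sigma^*\to M$ be the syntactic morphism of $L$, with the markers sent to the identity. Put $p=|M|$, and choose $\omega\ge1$ so that all $\omega$-th powers in $M$ are idempotent.

An element $s$ is *right-loose* if $sh(\xi)=sh(\eta)=s$ for two distinct strings $\xi,\eta\in\Sigma^+$ of equal length, called *witnesses*. *Left-loose* elements are defined symmetrically. We use three elementary facts.

- Left multiples of a right-loose element are right-loose, with the same witnesses.
- If $sh(\xi)=sh(\eta)=s$, where $\xi$ is nonempty and $\eta$ is not a prefix of a power of $\xi$, then $s$ is right-loose. Witnesses are $\xi^{|\eta|}$ and $\eta^{|\xi|}$.
- An idempotent is right-loose, or left-loose, exactly when it is the image of two distinct strings of equal length. We then call it *loose*.

For each right-loose $s$ we fix witnesses $\xi_s,\eta_s$ whose length is a multiple of $p!$.

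## 3 Constructing Decision Trees

This section gives three constructions of decision trees. Each reads the input as a path in a finite directed multigraph $G$. The graph has a source, a sink and a set $V$ of inner vertices. Each $v\in V$ carries a string $z_v\in\Sigma^+$, and each edge $g$ carries a string $u_g$. The string $u_g$ begins with $\vdash$ if $g$ leaves the source, ends with $\dashv$ if $g$ enters the sink, and contains no other markers.

A *code* is a sequence $\sigma=g_1j_1g_2\cdots j_{m-1}g_m$, where $g_1\cdots g_m$ is a path from source to sink and the $j_i$ are nonnegative integers. *Joint* $i$ lies between $g_i$ and $g_{i+1}$. It has a vertex $v_i$ and the *exponent* $j_i$. Put

$$\lambda_i=h(u_{g_i}z_{v_i}^{\omega+j_i})\quad(i<m),\qquad \lambda_m=h(u_{g_m}).$$

The *value* of $\sigma$ is $\lambda_1\cdots\lambda_m$, and its *sign* tells whether the value lies in $h(L)$. Only the residues of the exponents modulo $\omega$ affect the value.

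A *fragment* is a contiguous part of a code that begins and ends with an edge. A *probe* is a sequence of at most $k+1$ fragments, the first starting at the source and the last ending at the sink. It *occurs* in a code if its fragments occur there disjointly and in order.

**Lemma 1** One can construct $G$ and a map $w\mapsto\mathrm{code}(w)$ with the following properties.

1. If $g$ leaves $v\in V$, then $u_g$ is not a prefix of a power of $z_v$. If $g$ enters $v$, then $u_g$ is not a suffix of a power of $z_v$.
2. The value of $\mathrm{code}(w)$ is $h(w)$, and its exponents are at most $|w|$.
3. For each probe there are $O(1)$ $k$-variable patterns such that the probe occurs in $\mathrm{code}(w)$ exactly when $w$ matches one of them. This remains true if we also prescribe a lower bound for the exponent just before or just after one fragment.

*Proof.* Put $q=2p\omega$ and $\ell=p(p(2q+1)+1)$. Let $Z$ contain one string from each conjugacy class of primitive strings of length at most $p$.

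First, every string of length $\ell$ either has a prefix with right-loose image or contains $z^{2q}$ for some $z\in Z$. To see this, read the string from the identity in the graph with transitions $s\to sh(a)$, $a\in\Sigma$. The walk stays in one strongly connected component for $p(2q+1)$ consecutive steps. If some state has two transitions inside this component, each state of the component has closed walks labeled $\alpha a\beta$ and $\alpha b\beta'$ with $a\ne b$, and is therefore right-loose. Otherwise the component is a cycle of length at most $p$, and the string contains some $z^{2q}$.

Call a point *periodic with root* $z\in Z$ if $z^q$ both precedes and follows it. By the periodicity theorem of Fine and Wilf [1965], we have:

$(*)$ If a string of length $2p$ occurs in a power of $z\in Z$ and is a prefix or suffix of a power of $z'\in Z$, then $z=z'$ and the copies of $z$ are aligned.

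A *core* is the closed interval spanned by a maximal chain of periodic points with root $z$ at successive distances $|z|$. It spells $z^j$ for some $j\ge0$. By $(*)$, distinct cores are disjoint. A point outside all cores is *free* if the preceding $\ell$ symbols, or all preceding symbols if there are fewer, have a right-loose image $s$.

The joints of $\mathrm{code}(w)$ are the cores and the free points. A core spelling $z^j$ has vertex $v=z$, string $z_v=z$ and exponent $j$. A free point has vertex $v=s$, string $z_v=\xi_s$ and exponent 0.

The joints divide the rest of the input into nonempty *texts*. Each text has length at most $\ell+1$, since otherwise our first observation gives a point of a core or a free point strictly inside it. A text $y$ between vertices $v,v'$ gives the edge $g=(v,y,v')$ with $u_g=P_vyP_{v'}$. Here $P_s=\xi_s\eta_s$ for right-loose $s$, and $P_v$ is empty for the other vertices. Let $G$ consist of all triples of this form that have $|y|\le\ell+1$, have their markers correctly placed, and satisfy property 1.

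We check that the edges of $\mathrm{code}(w)$ satisfy the first half of property 1. The second half is symmetric. The string $\xi_s\eta_s$ has no period dividing $|\xi_s|$. This settles every case in which $v$ or $v'$ comes from a free point, and the end marker settles the case of the sink. Suppose that $y$ lies between cores with roots $z,z'$ and is a prefix of a power of $z$. Apply $(*)$ to the last $2p$ symbols of $z^qy$. We get $z=z'$ and $y\in z^+$, so the two cores belong to one chain, a contradiction.

The value of $\mathrm{code}(w)$ is the image of the string obtained from $w$ by inserting $z^\omega$ at each core and $\xi_s\eta_s\xi_s^\omega\xi_s\eta_s$ at each free point. Each insertion fixes the image of the preceding prefix. This proves property 2.

Finally, there is a constant $R$ such that the $R$ symbols on each side of a point determine whether it is periodic, in a core, an end of a core, or free, together with its root or vertex. A probe prescribes the substrings $T_0,\dots,T_r$ of the input that its fragments represent, where $r\le k$. Whether a factorization $T_0y_1T_1\cdots y_rT_r$ of the input is an occurrence of the probe depends only on the $y_i$ shorter than $2R$ and on the first and last $R$ symbols of the other $y_i$. There are $O(1)$ choices for these data, and each gives a $k$-variable pattern. To require exponent at least $j\ge1$ at a neighboring core, extend the corresponding $T_i$ by $z^j$ and require the aligned points of this extension to be periodic. At a free point the requirement is never met. This proves property 3. □

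We next divide codes into blocks. Put $\mu=p|V|+1$. Joint $i$ is *marked* if $s=\lambda_{\max(1,i-\mu+1)}\cdots\lambda_i$ is right-loose, and its *mark* is then $\kappa=(s,v_i)$. To *spell* a code, replace each exponent by a symbol $\rho$ recording its residue modulo $\omega$ and its vertex, and insert the brackets $]_\kappa[_\kappa$ after the residue of each marked joint. Cutting between these brackets gives the *blocks*.

**Lemma 2** Every block has at most $\mu$ edges. In particular, there are finitely many different blocks.

*Proof.* Among $\mu$ consecutive joints starting at joint $a$, there are $i<i'$ with the same vertex $v$ and with $\lambda_a\cdots\lambda_i=\lambda_a\cdots\lambda_{i'}$. This product is fixed on the right by $z_v^\omega$ and by a string beginning with $u_{g_{i+1}}$. It is right-loose by Lemma 1(1), so joint $i$ is marked. □

The *window* of a block with edges $g_a,\dots,g_b$ is the fragment from $g_{\max(1,a-\mu)}$ to $g_{\min(m,b+1)}$. Wherever this fragment occurs in any code, the same block occurs at the same place within it.

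Let $X$ be a set of block occurrences in $\sigma$ that includes the first and the last, and let $\sigma|X$ be the sequence of these blocks. A joint is *shown* if it is inside or at an end of a block of $X$, and is *hidden* otherwise. In the spelling, cut at every hidden joint and erase its symbols. Also cut between each remaining pair of brackets. We call the resulting strings *pieces*. A piece is either a block of $X$ or has one of the forms

$$g,\qquad [_\kappa\, g,\qquad g\rho\,]_\kappa,\qquad [_\kappa\, g\rho\,]_{\kappa'}.$$

We call $X$ a *cover* if the terms of every sample of the sequence of pieces occur disjointly and in order in the concatenation of $\sigma|X$. Each such occurrence of a piece necessarily lies within one block. The set of all blocks is always a cover.

Our constructions use the following conditions, which range over all codes.

- $(A_k)$ Codes whose edge sequences have the same $k$-samples have the same sign.
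- $(B_k)$ If $X,X'$ are covers of $\sigma,\sigma'$, and $\sigma|X$ and $\sigma'|X'$ have the same $k$-samples, then $\sigma,\sigma'$ have the same sign.
- $(C_k)$ Codes whose block sequences have the same $k$-samples have the same sign.

**Lemma 3** Suppose that a given probe occurs in $\mathrm{code}(w)$, where $|w|\le n$. With $O(\log n)$ tests we can find $O(1)$ integers with the following property. For some occurrence of the probe, the window of every block that shares an edge with it uses only these integers and the exponents of the probe.

*Proof.* Let $F,F'$ be consecutive fragments. By Lemma 1(3) and binary search, find the largest $j$ such that the probe occurs with exponent at least $j$ after $F$. In some occurrence this exponent is exactly $j$. Hence we obtain an occurring probe either by replacing $F$ with $Fjg$ for some edge $g$, or by replacing $F,F'$ with $FjF'$. A constant number of tests finds such a probe. We can extend $F'$ to the left in the same way.

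Continue until each space between fragments has been closed or shortened by $2\mu$ edges at both ends. An occurrence of the final probe contains an occurrence of the original one together with all the required windows. □

**Lemma 4** If $(A_k)$ holds, one tree over $k$-variable patterns defines $L$. If $(B_k)$ holds, $D_k(L,n)=O(\log n)$. If $(C_k)$ holds, $S_k(L,n)=n^{O(1)}$.

*Proof.* Samples of edges are probes, and there are finitely many of them. This proves the first assertion.

Let $\sigma=\mathrm{code}(w)$. For a set $J$ of integers, let $X(J)$ consist of the blocks whose windows have all exponents in $J$. When $X(J)$ includes the first and last blocks, let $\mathcal T(J)$ be the set of samples of $\sigma|X(J)$. A *$J$-probe* is a probe with all exponents in $J$ and at most $2(k+1)(2\mu+1)$ edges.

The windows of a sample, merged when they share an edge, form a $J$-probe. Conversely, an occurring $J$-probe certifies the blocks whose windows it contains, and their order. Thus membership of a sequence in $\mathcal T(J)$ is a disjunction of tests for $J$-probes.

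Assume $(C_k)$ and take $J=\{0,\dots,n\}$. Then $X(J)$ contains every block. The sign of $\sigma$ is a function of $O(1)$ disjunctions, each of $n^{O(1)}$ patterns. Evaluating them one after another gives a tree of polynomial size.

Now assume $(B_k)$. Let EXTEND$(J)$ be $J$ together with the integers obtained by applying Lemma 3 to every occurring $J$-probe. We use Algorithm 1.

```
begin
  J' ← EXTEND(∅);
  repeat
    J ← J';  J' ← EXTEND(J)
  until T(J) = T(J');
  return the sign that (B_k) associates with T(J)
end
```

Algorithm 1

The first and last edges form an $\emptyset$-probe, so the first call puts the first and last blocks into $X(J')$. The sets $\mathcal T(J)$ increase within a fixed finite set. Hence there are $O(1)$ iterations, $|J|=O(1)$ throughout, and the algorithm makes $O(\log n)$ tests.

It remains to show that the final $X(J)$ is a cover. Take a sample of its pieces, and assign a fragment to each term. For a block of $X(J)$, take its window. For any other piece, take its edge together with the windows of the at most two adjacent blocks of $X(J)$ that supply its brackets. These windows contain that edge. Merging fragments that share an edge gives a $J$-probe, every occurrence of which contains the sampled pieces disjointly and in order.

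By Lemma 3, these pieces occur in $\sigma|X(J')$, and hence within one of its samples. Since $\mathcal T(J')=\mathcal T(J)$, they occur in $\sigma|X(J)$. Thus $X(J)$ is a cover, and $(B_k)$ determines the sign from $\mathcal T(J)$. □

## 4 Gaps in Size and Depth

This section shows that failure of the conditions in Section 3 forces much larger trees.

**Theorem 1** Let $L$ be regular and $k\ge1$.

(a) Either $S_k(L,n)=n^{O(1)}$ or $S_k(L,n)=2^{\Theta(n)}$.

(b) Either $D_k(L,n)=O(\log n)$ or $D_k(L,n)=\Theta(n)$.

(c) If no tree over $2k$-variable regular patterns defines $L$, then $S_k(L,n)=\Omega(n)$.

Given $k$ and an automaton for $L$, one can decide which alternative holds in (a) and in (b).

We need some tools for cutting an input without cutting a segment. Let $n$ be large, and let $N=\lfloor n/C\rfloor$, where the constant $C$ is large enough that all inputs constructed below have length at most $n$. Let $\Pi$ be the set of patterns of a given tree.

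A match *straddles* a point if one segment contains the symbols on both sides of it. A *barrier* is a string $B^{k+1}$ such that $B$ occurs in no pattern of $\Pi$. If $n|\Pi|<2^N$, counting substrings shows that we can choose $B\in\{\xi,\eta\}^N$ for any distinct $\xi,\eta$ of equal length.

A *run* is an occurrence of a string of length at least $N$ and with a period $d=O(1)$, which can be extended by only $O(1)$ symbols on either side while keeping period $d$. These bounds are fixed in each construction.

**Lemma 5** Let $\pi\in\Pi$.

1. Suppose that an input is cut into parts at points not straddled by a match of $\pi$. There is a sample of the parts such that every input containing its terms disjointly and in order matches $\pi$.
2. Given a match in an input with specified disjoint barriers, there is an $i$ with $1\le i\le k$ such that no barrier is straddled at the end of its $i$-th copy of $B$.
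3. There are only $O(1)$ lengths of runs that a segment of $\pi$ can cover completely. A run not covered by one segment of a match has an unstraddled point, possibly at an end.

*Proof.* For 1, take the parts containing the segments.

For 2, a segment straddling the boundary between two copies of $B$ contains neither copy. It therefore straddles only one such boundary and contains no end marker. There are at most $k-1$ such segments, so some $i$ remains.

For 3, extend a covered run to a maximal stretch of period $d$ in the segment. Its length changes by $O(1)$. Distinct maximal stretches of period $d$ overlap in fewer than $d$ symbols, so $\pi$ has $O(n/N)=O(1)$ such stretches of length at least $N$. The last assertion holds because segments are disjoint. □

In each family of inputs below, the lengths of the relevant runs increase strictly with a parameter $j$, where $N\le j<2N$. We call $j$ *bad* for $\pi$ if one of them is among the lengths in Lemma 5(3). Each pattern has $O(1)$ bad values.

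**Lemma 6** Let $W_j\in L$ and $W'_j\notin L$ for $N\le j<2N$. Suppose that whenever $W_j$ or $W'_j$ matches $\pi\in\Pi$ and $j$ is not bad for $\pi$, all $2N$ inputs match $\pi$. If the tree is correct on these inputs, its depth is $\Omega(N)$.

*Proof.* Follow the path that answers yes exactly for the patterns matched by all $2N$ inputs. If $j$ is bad for no pattern on this path, then $W_j$ and $W'_j$ both follow it. Hence every $j$ is bad for some pattern on the path. □

*Proof of Theorem 1.* We first prove (b). By Lemma 4, we may assume that $(\sigma,X)$ and $(\sigma',X')$ violate $(B_k)$. We may also assume $n|\Pi|<2^N$, since otherwise the depth is already $\Omega(n)$. For each right-loose $s$, choose a barrier with $B_s\in\{\xi_s,\eta_s\}^N$.

Construct $W_j$ from $(\sigma,X)$ by replacing each edge $g$ with $u_g$. A joint with string $z$ and residue $\rho$ is replaced with

- $z^{j\omega+\rho}$, if it is hidden;
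- $z^{4N\omega+\rho}$, if it is shown and unmarked;
- $z^{4N\omega+\rho}B_s^{k+1}z^{4N\omega}$, if it is shown and has mark $(s,v)$.

The prefix value at a joint with mark $(s,v)$ is a left multiple of $s$ and is fixed by $z_v^\omega$. Thus $h(W_j)$ is the value of $\sigma$. By Lemma 1(1), hidden joints become runs. Construct $W'_j$ from $(\sigma',X')$ in the same way.

Suppose that $W_j$ matches $\pi$ and $j$ is not bad. By Lemma 5, we can cut at an unstraddled point of every hidden run, and after the $i$-th copy in every barrier, for a common $i$. Define the substitution

$$\varphi(g)=u_g,\quad \varphi(\rho)=z^{4N\omega+\rho},\quad \varphi(\,]_{(s,v)})=B_s^i,\quad \varphi([_{(s,v)})=B_s^{k+1-i}z_v^{4N\omega}.$$

The parts of $W_j$ correspond to the pieces $P$, and have the form $\alpha\varphi(P)\beta$. If a hidden joint with vertex $v$ precedes $P$, then $\alpha$ is a suffix of $z_v^{2N\omega}$. Otherwise $\alpha$ is empty. The symmetric statement holds for $\beta$.

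Take the sample given by Lemma 5(1). Since $X$ is a cover, its pieces occur within a sample of $\sigma|X$, and hence in $\sigma'|X'$. In a block, every noninitial edge of the code is preceded by a residue or an opening bracket, and every nonfinal edge is followed by a residue. No piece ends with a residue or an opening bracket, and none begins with a residue. So the neighboring symbols needed for the strings $\alpha,\beta$ belong to no selected piece. Their images supply $4N\omega$ copies of the appropriate $z_v$, which is enough even when two pieces share a neighbor.

The images under $\varphi$ of the blocks of $X'$ occur disjointly and in order in every $W'_{j'}$. Hence every $W'_{j'}$ matches $\pi$. The same argument applies with the two families exchanged, so all $2N$ inputs match $\pi$. Lemma 6 proves (b).

For (a), suppose that $(C_k)$ fails and $n|\Pi|<2^N$. Use the same construction with $X,X'$ consisting of all blocks. There are no hidden runs and no bad values. The two inputs match exactly the same patterns of $\Pi$, so the tree is incorrect. Thus every correct tree has $|\Pi|\ge2^N/n$.

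For (c), Lemma 4 gives codes $\sigma,\sigma'$ violating $(A_{2k})$. Construct $W_j,W'_j$ by replacing each edge with $u_g$ and every joint with $z^{j\omega+\rho}$. Suppose that $W_j$ matches $\pi$ and $j$ is not bad. Cut every run, and take the sample of Lemma 5(1). It selects at most $k+1$ edges, each with portions of its neighboring runs.

Between any two successive selected edges that are not adjacent, add one more edge. The result is a $2k$-sample, so it occurs in $\sigma'$. Two originally selected edges are adjacent in this occurrence only if they were adjacent in $\sigma$. Since $(j+1)\omega+\rho'>j\omega+\rho$ for all residues $\rho,\rho'$, the selected parts fit disjointly into $W'_{j+1}$. Hence $W'_{j+1}$ matches $\pi$, and likewise with the families exchanged.

Along the sequence $W_N,W'_{N+1},W_{N+2},\dots$ of $N$ inputs, each pattern therefore changes its answer $O(1)$ times. Membership in $L$ changes at every step, so $|\Pi|=\Omega(N)$.

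Finally, consider codes with exponents reduced modulo $\omega$ and with a set $X$ indicated. Marks depend on bounded windows, and blocks have bounded length. A finite automaton can therefore compute the value, the samples of $\sigma|X$ and the samples of the pieces. The last two sets determine whether $X$ is a cover. Listing the attainable outcomes decides $(B_k)$. Restricting $X$ to the set of all blocks decides $(C_k)$. □

The exponential lower bound uses only the set $\Pi$. It therefore applies to any classifier whose features are matches of these patterns. It also excludes approximation. Choose the $B_s$ uniformly at random, and then choose one of the two inputs by a fair coin. Under this distribution every such classifier has error at least $\frac12-pn|\Pi|2^{-N}$.

## 5 Four Classes of Regular Languages

This section identifies the classes directly in the syntactic monoid.

**Theorem 2** For every regular language $L$ and all sufficiently large $k$, the least depth and size are given by Table 2. The lower bounds hold for every $k\ge1$.

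| Conflicts of $L$ | $D_k(L,n)$ | $S_k(L,n)$ |
|---|---|---|
| no conflict | $O(1)$ | $O(1)$ |
| a conflict, but no loose conflict | $\Theta(\log n)$ | $n^{\Theta(1)}$ |
| a loose conflict, but no strong conflict | $\Theta(n)$ | $n^{\Theta(1)}$ |
| a strong conflict | $\Theta(n)$ | $2^{\Theta(n)}$ |

Table 2: The four classes

Here is the terminology. Let $e,f\in h(\Sigma^+)$ be idempotents, let $a,c\in eMf$, and let $s=se$ and $t=ft$. Consider the substitution rule

$$s\in saM\ \text{ and }\ t\in Mct\quad\Longrightarrow\quad sat=sct.\tag{R}$$

A *conflict* is a violation of (R). It is *loose* if $s$ is right-loose and $t$ is left-loose. It is *strong* if $e$ and $f$ are loose. Every strong conflict is loose. Looseness is a reachability question on pairs of elements, so the row of Table 2 can be found in time polynomial in $|M|$ and $|\Sigma|$.

**Theorem 3** [Knast 1983a] A regular language $L$ is a Boolean combination of languages of regular patterns if and only if

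$$(eafb)^\omega eaf(decf)^\omega=(eafb)^\omega ecf(decf)^\omega$$

for all $a,b,c,d\in h(\Sigma^+)$ and all idempotents $e,f\in h(\Sigma^+)$.

This identity says exactly that there is no conflict. It implies (R) by [Kufleitner and Lauser 2011, Lemma 3], from which we take the rule. Conversely, apply (R) to the middle elements $eaf$ and $ecf$, with $s=(eafb)^\omega e$ and $t=f(decf)^\omega$.

We also use two facts about a nonempty language closed under taking subsequences. It has finitely many minimal nonmembers [Higman 1952]. It is a finite union of products of *atoms* $\{\varepsilon,g\}$ and $A^*$, where $g$ is a symbol and $A$ is a nonempty set of symbols [Jullien 1969, Abdulla *et al.* 2004]. The next lemma is a variant of the common templates of Place *et al.* [2013].

**Lemma 7** For each $k\ge1$, let $\gamma_k,\gamma'_k$ be strings over a fixed finite alphabet with the same subsequences of length less than $k$. Let $\nu\ge1$. There is a string $\theta$ such that, for infinitely many $k$, we can write

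$$\gamma_k=\alpha_0Y_1\alpha_1\cdots Y_r\alpha_r,\qquad \gamma'_k=\alpha_0Y'_1\alpha_1\cdots Y'_r\alpha_r$$

with the following properties.

1. The strings $Y_i,Y'_i$ use the same nonempty set $A_i$ of symbols. Each is a product of $\nu$ *full* strings, that is, strings containing all of $A_i$.
2. Both $\gamma_k$ and $\gamma'_k$ contain $\theta$ as a subsequence. For each displayed position of an $\alpha_i$, there is a position of $\theta$ that is sent to it by every embedding into either string.

*Proof.* By diagonalization, restrict $k$ to an infinite set along which each string is eventually always, or eventually never, a subsequence of $\gamma_k$. Let $I$ contain the strings of the first kind. It is closed under subsequences. Any two members have a common supersequence in $I$, because they have only finitely many minimal common supersequences. Consequently, whenever $I$ is a finite union of subsequence-closed sets, it equals one of them.

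Thus $I=I_1\cdots I_m$ is a product of atoms. Choose it with as few atoms $A^*$ of the largest alphabet size as possible, then of the next size, and so on, and finally with as few atoms $\{\varepsilon,g\}$ as possible.

Obtain $I^{(i)}$ by shrinking the $i$-th atom. Replace $\{\varepsilon,g\}$ with $\{\varepsilon\}$, or replace $A^*$ with the set of strings over $A$ that are not products of $\nu$ full strings. Then $I^{(i)}$ is a finite union of products smaller in the chosen order, so $I^{(i)}\ne I$. Hence some $\theta\in I$ lies outside every $I^{(i)}$.

For large $k$, both strings contain $\theta$. They also belong to $I$, since they avoid its finitely many minimal nonmembers. Factoring them along the atoms gives the required form and property 1.

An embedding of $\theta$ induces a factorization of $\theta$ along the atoms, in which each atom $I_i=\{\varepsilon,g\}$ receives a position. Suppose that two factorizations give it positions $d<d'$. Then the first $d$ symbols of $\theta$ form a string in $I_1\cdots I_{i-1}$, and the rest form a string in $I_{i+1}\cdots I_m$. This contradicts $\theta\notin I^{(i)}$. □

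**Lemma 8** If there is no loose conflict, $(B_k)$ holds for some $k$. If there is no strong conflict, $(C_k)$ holds for some $k$.

*Proof.* Suppose that there is no loose conflict, but every $(B_k)$ has a violation $(\sigma,X),(\sigma',X')$. Any subsequence of fewer than $k$ edges of $\sigma$ lies in a sample of its pieces. It therefore embeds in a sample of $\sigma|X$, which is also a sample of $\sigma'|X'$. By symmetry, Lemma 7 applies to the edge sequences. Take $\nu=p+2+2\mu$, and fix $k>|\theta|$ for which its conclusion holds.

The string $\theta$ itself embeds in a common sample of blocks. By Lemma 7(2), corresponding edges of the $\alpha_i$ occupy the same places in equal blocks. So each nonempty $\alpha_i$ extends to the same stretch of whole blocks in both codes. Remove the added edges from the neighboring $Y$'s. Each $Y$ still contains $p+2$ full strings, and in particular each $A_i$ forms a strongly connected graph. The strings $\alpha_0,\alpha_r$ are nonempty, since the first and last edges of a code cannot repeat.

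Put $e_v=h(z_v)^\omega$. For each mark $\kappa=(s,v)$ there is a loose idempotent $e_\kappa\in e_vMe_v$ with $se_\kappa=s$. Indeed, with $\xi=(z_v^\omega\xi_sz_v^\omega)^\omega$ and $\eta=(z_v^\omega\eta_sz_v^\omega)^\omega$, take the common image of $(\xi\xi\eta)^\omega$ and $(\xi\eta\eta)^\omega$. Inserting $e_\kappa$ after a joint with mark $\kappa$ does not change the value of a code.

An *$A_i$-element* is a product along a possibly empty path in $A_i$, with a factor $h(u_g)$ for each edge and a factor $h(z_v)^{\omega+j}$, for any $j\ge0$, at each vertex including the ends. We regard the element as given together with its path. The two codes have values

$$b_0y_1b_1\cdots y_rb_r\qquad\text{and}\qquad b_0y'_1b_1\cdots y'_rb_r,$$

where $y_i,y'_i$ are $A_i$-elements. If $\alpha_i$ is empty, $b_i=1$. Otherwise $b_i$ is the product over the common stretch of blocks, with $e_\kappa$ inserted at each marked end. Put

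$$s_i=b_0y_1\cdots b_{i-1}y_i,\qquad t_i=y'_ib_i\cdots y'_rb_r,\qquad s_0=t_{r+1}=1.$$

*Claim.* For $1\le i\le r$, the element $s_i$ is right-loose, and $s_i\in s_iaM$ for every $A_i$-element $a$ starting where $y_i$ ends.

Follow the path of $y_i$ and then that of $a$, recording the prefix value after the factor at each vertex. Further factors $h(z_v)^{\omega+j}$ at that vertex do not change the right ideal generated by this value. The ideal can shrink at most $p-1$ times, so it is constant along some full part of $Y_i$. We show that it never shrinks afterwards.

Suppose that it has not yet shrunk and that the next edge is $g$, from $v$ to $v'$. Let $s$ be the prefix value just before an occurrence of $g$ in that full part. The present value is $s\lambda$, where $\lambda\in e_vMe_v$ begins with the factor $e_vh(u_g)e_{v'}$. Choose $m\in e_vMe_v$ with $s\lambda m=s$, and put $\tau=(\lambda m)^\omega$.

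The idempotent $\tau$ is fixed on the right by $z_v^\omega$ and by a string beginning with $z_v^\omega u_g$. By Lemma 1(1) it is loose, and hence $s=s\tau$ is right-loose. Rule (R), with middle elements $\lambda,e_v$ and with $t=\tau$, gives $s\lambda\tau=s\tau=s$. Since $\tau$ begins with $e_vh(u_g)e_{v'}$, reading $g$ does not shrink the ideal.

In particular, $s_i\lambda m=s_i$ for an element $\lambda$ of a nonempty closed path and a suitable $m$. As above, $(\lambda m)^\omega$ is loose, so $s_i$ is right-loose. This proves the claim. Symmetrically, $t_i$ is left-loose, and $t_i\in Mct_i$ for every $A_i$-element $c$ ending where $y'_i$ starts.

Choose an $A_i$-element $m_i$ from the end of $y_i$ to the start of $y'_i$, and put

$$H_i=s_im_it_i=s_i(m_iy'_i)b_it_{i+1}=s_{i-1}b_{i-1}(y_im_i)t_i.$$

If $\alpha_i$ is empty, the paths of $m_iy'_i$ and $y_{i+1}m_{i+1}$ have the same endpoints. The claim and (R) give $H_i=H_{i+1}$.

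Suppose that $\alpha_i$ is nonempty. If $i\ge1$, the path of $m_iy'_i$ is closed at some vertex $v$, and $b_it_{i+1}$ is left-loose because it begins with a loose idempotent. Rule (R) replaces $m_iy'_i$ with $e_v$, giving $H_i=s_ib_it_{i+1}$. Symmetrically, $H_{i+1}=s_ib_it_{i+1}$ if $i<r$.

Hence $b_0t_1=H_1=\dots=H_r=s_rb_r$, and the two codes have the same value. This is also immediate when $r=0$. The contradiction proves the first assertion.

For the second, suppose that every $(C_k)$ fails, and apply Lemma 7 to the block sequences. They are paths in a graph whose inner vertices are marks. Give a block from $\kappa$ to $\kappa'$ the weight $e_\kappa\lambda_a\cdots\lambda_be_{\kappa'}$, omitting the idempotent at the source or sink. Repeat the claim and the computation of the $H_i$, with products of weights as $A_i$-elements, with $e_\kappa$ in place of $e_v$, and without extending the $\alpha_i$. Every use of (R) now has loose idempotents $e,f$, so the absence of strong conflicts suffices. This last argument is in substance the graph theorem of Knast [1983b]. □

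*Proof of Theorem 2.* The upper bounds follow from Theorem 3, Lemmas 4 and 8, and the general bounds in Section 2. If there is a conflict, Theorems 3 and 1(c) give size $\Omega(n)$, and hence depth $\Omega(\log n)$.

For the remaining bounds, take a conflict and choose $b,d$ with $s=sab$ and $t=dct$. Since $M$ is syntactic, we can multiply $s$ on the left and $t$ on the right so that exactly one of $sat,sct$ lies in $h(L)$. This preserves the kind of conflict. Write $\hat m$ for a fixed string with image $m$, and suppose that $n|\Pi|<2^N$.

If the conflict is strong, choose barriers $E,F$ with images $e,f$. The inputs

$$\hat sE(\hat aF\hat bE)^k\,y\,F(\hat dE\hat cF)^k\hat t,\qquad y\in\{\hat a,\hat c\},$$

have images $sat$ and $sct$. Cut their barriers as in Lemma 5(2). The first parts agree, and so do the last parts. The inner parts form sequences of types $(ab)^ka(dc)^k$ and $(ab)^kc(dc)^k$, which have the same subsequences of length less than $k$. By Lemma 5(1), no pattern of $\Pi$ separates the inputs. Thus a correct tree has size $2^{\Omega(n)}$.

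If the conflict is loose, choose nonempty strings $z,z'$ of equal length with images $e,f$. Choose witnesses $\xi,\eta$ for $s$ and $\xi',\eta'$ for $t$, with lengths divisible by $|z|$. Choose barriers $E=B^{k+1}$ and $F=B'^{\,k+1}$, where $B\in\{\xi,\eta\}^N\xi\eta$ and $B'\in\xi'\eta'\{\xi',\eta'\}^N$. For $N\le j<2N$ and $y\in\{\hat a,\hat c\}$, consider

$$\hat sE\,(z^{5N}\hat az'^{\,5N}\hat bE)^k\;z^jyz'^{\,j}\;(F\hat dz^{5N}\hat cz'^{\,5N})^kF\hat t.$$

These two families again have images $sat$ and $sct$. Neither $\xi\eta$ nor $\xi'\eta'$ has period $|z|$. Hence $z^jyz'^{\,j}$ is one run if $zyz'$ has period $|z|$. Otherwise $z^j$ and $z'^{\,j}$ are two runs.

Given a match with $j$ not bad, cut these runs and the barriers by Lemma 5. Put

$$P=B^{k+1-i}z^{5N}\hat az'^{\,5N}\hat bB^i,\qquad Q=B'^{\,k+1-i}\hat dz^{5N}\hat cz'^{\,5N}B'^{\,i}.$$

The part before the first cut in a run is a prefix of $P$, and the part after the last such cut is a suffix of $Q$. If there is a part between these cuts, it is a substring of $P$ or of $Q$. Thus the inner parts are substrings of $P$ followed by substrings of $Q$.

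Every input in both families begins with $\hat sB^iP^k$ and ends with $Q^kB'^{\,k+1-i}\hat t$. By Lemma 5(1), all of them match the pattern. Lemma 6 gives depth $\Omega(n)$. □

We can now verify Table 1. Its first language is defined by one pattern. No tree defines $(00)^*$, since each pattern gives a constant answer on all sufficiently long strings of zeros. Theorem 1(c) gives the lower bounds, and binary search with the patterns $0^ix_1$ attains them.

The third language is recognized by the list of patterns $x_120^i2x_2$, $i\le n$. It has the loose conflict $e=f=a=h(0)$, $c=h(1)$, $s=h(12)$, $t=h(21)$. Witnesses are $102,112$ for $s$ and $201,211$ for $t$. For the fourth language $h(0)=h(1)$, and $e=f=a=h(0)$, $c=h(020)$, $s=t=h(0220)$ is a strong conflict.

The requirement that $k$ be sufficiently large cannot be dropped from Theorem 2, since another growth rate occurs without it.

**Theorem 4** Let $K\subseteq\{0,1,2,3\}^*$ consist of the strings that have exactly one 1, exactly one 3, and the subsequence 123. Then $D_4(K,n)=O(1)$, but $D_3(K,n)=\Theta(\log\log n)$.

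*Proof.* A constant number of three-variable tests checks that 1 and 3 each occur once, in this order. With four variables, one more test finishes.

With three variables, first check whether 1 is followed by 0 and 3 is preceded by 0. If not, accept exactly when 13 is not a substring. Otherwise find the largest powers of two $i,i'$ such that $1\,0^i$ and $0^{i'}3$ are substrings. Binary search takes $O(\log\log n)$ tests. Now test $x_1\,1\,0^i\,x_2\,0^{i'}\,3\,x_3$. If a 2 lies between 1 and 3, the input matches. If not, then $i=i'$ and fewer than $2i$ zeros lie between them, so it does not match.

For the lower bound, put $0^j$ before, between and after the symbols of 21232 and of 2132. Only the first resulting input belongs to $K$. A match of a pattern with at most $j$ constants straddles at most $j$ points, so all copies of $0^j$ can be cut at a common unstraddled offset. Since 21232 and 2132 have the same subsequences of length at most two, such a three-variable pattern cannot separate the inputs. Neither can a pattern with more than $6j+5$ constants.

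Thus, for every $j\le(n-5)/6$, the tree contains a pattern whose number of constants lies in $(j,6j+5]$. It has $\Omega(\log n)$ patterns and hence depth $\Omega(\log\log n)$. □

## 6 Conclusion

We have determined which regular languages admit decision trees of polynomial size, and which admit trees of logarithmic depth, for every fixed number of variables. For sufficiently large $k$, both answers are restrictions of the rule that characterizes dot-depth one. The lower bounds cover the substring patterns used in the experiments of Arikawa *et al.* [1992], whatever algorithm constructs the tree.

Two questions remain open. For languages of dot-depth one and small $k$, we do not know whether $\log\log n$ is the only depth strictly between constant and logarithmic. We also have no classification when the number of variables is unbounded. It must be different: over $\{0,1,2\}$, the parity of the number of 2's has a strong conflict, but binary search with the patterns $x_12x_2\cdots2x_{i+1}$ decides it in depth $O(\log n)$.

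## References

[Aaronson *et al.* 2019] S. Aaronson, D. Grier and L. Schaeffer. A Quantum Query Complexity Trichotomy for Regular Languages. In *Proc. FOCS*, 2019. arXiv:1812.04219.

[Abdulla *et al.* 2004] P.A. Abdulla, A. Collomb-Annichini, A. Bouajjani and B. Jonsson. Using Forward Reachability Analysis for Verification of Lossy Channel Systems. *Formal Methods in System Design*, Vol. 25 (2004), pp. 39–65.

[Afshar *et al.* 2020] R. Afshar, A. Amir, M.T. Goodrich and P. Matias. Adaptive Exact Learning in a Mixed-Up World: Dealing with Periodicity, Errors and Jumbled-Index Queries in String Reconstruction. arXiv:2007.08787, 2020.

[Amarilli *et al.* 2026] A. Amarilli, S.F. Labbe and C. Paperman. Conditional Membership in Regular Languages. arXiv:2610.16610, 2026.

[Arikawa *et al.* 1992] S. Arikawa, S. Kuhara, S. Miyano, Y. Mukouchi, A. Shinohara and T. Shinohara. A Machine Discovery from Amino Acid Sequences by Decision Trees over Regular Patterns. In *Proc. Int. Conf. on Fifth Generation Computer Systems*, ICOT, 1992.

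[Brzozowski and Simon 1973] J.A. Brzozowski and I. Simon. Characterizations of Locally Testable Events. *Discrete Math.*, Vol. 4 (1973), pp. 243–271.

[Fine and Wilf 1965] N.J. Fine and H.S. Wilf. Uniqueness Theorems for Periodic Functions. *Proc. Amer. Math. Soc.*, Vol. 16 (1965), pp. 109–114.

[Higman 1952] G. Higman. Ordering by Divisibility in Abstract Algebras. *Proc. London Math. Soc.* (3), Vol. 2 (1952), pp. 326–336.

[Jullien 1969] P. Jullien. *Contribution à l'étude des types d'ordres dispersés*. Doctoral thesis, 1969.

[Knast 1983a] R. Knast. A Semigroup Characterization of Dot-Depth One Languages. *RAIRO Inform. Théor.*, Vol. 17 (1983), pp. 321–330.

[Knast 1983b] R. Knast. Some Theorems on Graph Congruences. *RAIRO Inform. Théor.*, Vol. 17 (1983), pp. 331–342.

[Kufleitner and Lauser 2011] M. Kufleitner and A. Lauser. Languages of Dot-Depth One over Infinite Words. arXiv:1101.4152, 2011.

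[Moshkov 2022] M. Moshkov. Decision Trees for Regular Factorial Languages. arXiv:2201.01952, 2022.

[Place *et al.* 2013] T. Place, L. van Rooijen and M. Zeitoun. Separating Regular Languages by Piecewise Testable and Unambiguous Languages. In *Proc. MFCS*, 2013. arXiv:1304.6734.

[Skiena and Sundaram 1995] S.S. Skiena and G. Sundaram. Reconstructing Strings from Substrings. *J. Comput. Biol.*, Vol. 2 (1995), pp. 333–353.

[Straubing 1985] H. Straubing. Finite Semigroup Varieties of the Form V∗D. *J. Pure Appl. Algebra*, Vol. 36 (1985), pp. 53–94.
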